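\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathrm{F}}
\def\op{\mathrm{op}}
\def\tr{\operatorname{tr}}
\def\sg{\operatorname{sg}}
\def\diff{\mathrm{d}}

\begin{document}

\title{Sharp Contraction Rates and Learning-Rate Calibration for Estimating-Equation Gibbs Posteriors of Elliptical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gibbs posterior of Chen and Xu for the location and shape of a $p$-dimensional elliptical distribution with unknown radial law. They proved consistency for a bounded density, a fixed dimension and a fixed learning rate $\eta$, and left open the contraction rate and the choice of $\eta$. We first show that the residual of the estimating equations bounds the estimation error over the whole parameter space, including nearly singular shape matrices. It follows that, for every radial law without an atom at zero, the posterior is consistent exactly when $\eta n\to\infty$. Under a small-ball condition on the radial law and bounds on the prior density and the condition number, we then prove that the contraction rate, in a normalized joint norm, is $n^{-1/2}+p^2/(\eta n)$. The upper and lower bounds match up to constants and hold once $n$ exceeds a constant multiple of $p$. The minimax rate therefore requires $\eta\gtrsim p^2/\sqrt n$, whereas coverage of the residual-based credible sets requires $\eta\lesssim p^2/\sqrt n$. An explicit data-driven learning rate achieves both. For arbitrary radial laws and large $\eta$, we show that the sample size needed for the optimal shape rate is of order $p^2$.
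\end{abstract}

\section{Introduction}

Bayesian risk models in stochastic optimization hedge against parameter error by applying a risk measure under a posterior distribution. The hedge is meaningful only if the spread of the posterior is comparable to the actual error. A posterior that is too wide wastes information, and one that is too narrow gives little protection.

\citet{CX} proposed such a model for an elliptical random vector $\xi=\mu_0+r\Sigma_0^{1/2}u$ whose radial variable $r$ has an unknown law. In place of a likelihood, they weight the prior by $\exp(-\eta nR_n)$, where $R_n(\mu,\Sigma)$ is the residual norm of the spatial-median equation and Tyler's equation. Their main statistical result (Theorem~2 there) is strong consistency when $\xi$ has a bounded density and $p$ and $\eta$ are fixed. Its proof uses compactness and gives no rate. Their concluding section asks for the contraction rate, whether it is optimal, and how to select $\eta$. This paper answers these questions for the same posterior, with sharp dependence on $n$, $p$ and $\eta$.

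We begin with the literature on generalized posteriors. Quasi-posteriors built from a quadratic form in the estimating equations were studied by \citet{CH}. Rates for loss-based Gibbs posteriors are given by \citet{SM23}; see also \citet{Mil}. Learning rates have been calibrated by the bootstrap \citep{SM19} and by matching a sampling variance \citep{Oni,Tan}. An unsquared norm, as used here, appears in the $K$-norm gradient mechanism of \citet{RA}. For smooth, strongly convex losses in fixed dimension, they show that its draws lie at distance of order $1/n$ from the point estimator. This already suggests that a fixed $\eta$ gives too narrow a posterior. It does not cover the present equations or a growing dimension.

A second line of work concerns the point estimator of \citet{Tyl}, who also treated an estimated center in fixed dimension. For a known center, finite-sample bounds are due to \citet{SW} and \citet{FM}, and \citet{LR} obtained the optimal operator-norm bound for $n\gtrsim p$. The last two results are free of the condition number, which ours are not. They bound the error of the exact root, however. To control the posterior, one needs a lower bound on the residual at every $(\mu,\Sigma)$, including wrong centers and nearly singular shapes. We take from \citet{FM} the idea of using an expansion property of the sample directions, and combine it with a trace identity that makes the bound global.

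The contributions of this paper are as follows.
\begin{itemize}
\item \textbf{A global error bound.} Theorem~\ref{thm:eb} bounds the error by the residual, with constants that depend on neither the dimension nor the radial law. Theorem~\ref{thm:cons} deduces a finite-sample version of the consistency theorem of \citet{CX}. It needs no density and allows every learning-rate sequence with $\eta n\to\infty$. Proposition~\ref{prop:break} shows that the resulting sample size $n\asymp p^2$ for arbitrary radial laws cannot be lowered.
\item \textbf{The sharp contraction rate.} Theorem~\ref{thm:rate} gives matching upper and lower bounds of order $n^{-1/2}+p^2/(\eta n)$ for $n\gtrsim p$. Its assumptions hold uniformly in $p$ for well-conditioned normal, Student, slash and Laplace distributions, and for the prior used by \citet{CX}.
\item \textbf{Calibration of the learning rate.} Theorem~\ref{thm:cov} shows that $p^2/\sqrt n$ is the only order of $\eta$ giving both the optimal rate and coverage. It also gives a selection rule that involves no unknown quantity.
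\end{itemize}

Section~\ref{sec:prel} defines the model and the posterior. Section~\ref{sec:gen} treats arbitrary radial laws, and Section~\ref{sec:sharp} treats the sharp rate and calibration. Section~\ref{sec:concl} concludes. Lemmas and proofs are in Appendix~\ref{sec:app}.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms, $\preceq$ for the Loewner order, and $\E_n$ for the average over $i=1,\dots,n$. For real numbers, $a\wedge b=\min\{a,b\}$ and $a_\pm=\max\{\pm a,0\}$. For $x\ne0$ let $\sg(x)=x/\|x\|$, and let $\sg(0)$ be a fixed unit vector. The set of traceless symmetric $p\times p$ matrices $G$ with $\|G\|_\F\le1$ is $\mathcal G$. Positive constants $c,C$ may change from line to line and never depend on $n$, $p$, $t$ or $\eta$.

\section{Preliminaries}\label{sec:prel}

\subsection{Elliptical Model}

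The observations are i.i.d.\ copies $\xi_i=\mu_0+r_i\Sigma_0^{1/2}u_i$, where $u_i$ is uniform on the unit sphere of $\R^p$ and independent of $r_i\ge0$. Let
\[
\mathcal S=\{\Sigma\succ0:\tr\Sigma=p\},\qquad \Theta=\R^p\times\mathcal S,\qquad \theta_0=(\mu_0,\Sigma_0)\in\Theta .
\]

\begin{assumption}\label{a:basic}
$p\ge2$, $\P(r=0)=0$, and $\kappa^{-1}I\preceq\Sigma_0\preceq\kappa I$.
\end{assumption}

This assumption is in force throughout. For a fixed model its last part only defines $\kappa$. The dimensions of $\mathcal S$ and $\Theta$ are $D=(p-1)(p+2)/2$ and $k=D+p$, and $p^2/2\le D\le k\le p^2$.

\subsection{Gibbs Posterior}

Put $U_i(\mu)=\sg(\xi_i-\mu)$ and
\[
T_\mu(\Sigma)=p\,\E_n\frac{U_i(\mu)U_i(\mu)^\top}{U_i(\mu)^\top\Sigma^{-1}U_i(\mu)},\qquad
\Phi_{1,n}(\mu)=\E_nU_i(\mu),\qquad
\Phi_{2,n}(\mu,\Sigma)=\frac{\Sigma-T_\mu(\Sigma)}p .
\]
The residual at $\theta=(\mu,\Sigma)$ is $R_n(\theta)=\|\Phi_{1,n}(\mu)\|+\|\Phi_{2,n}(\theta)\|_\F$. It is at most $p+2$.

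\begin{definition}[\citealp{CX}]
For a prior $\Pi$ on $\Theta$ and $\eta>0$, the Gibbs posterior is
\[
\Pi_n^\eta(\diff\theta)=\frac{e^{-\eta nR_n(\theta)}\,\Pi(\diff\theta)}{Z_n(\eta n)},\qquad Z_n(a)=\int e^{-aR_n}\,\diff\Pi .
\]
A sequence of posteriors is strongly consistent if the mass of every neighborhood of $\theta_0$ tends to one almost surely.
\end{definition}

Since $\xi$ has no atoms, almost surely $\Pi(\mu\in\{\xi_1,\dots,\xi_n\})=0$. The value of $\sg(0)$ thus has no effect on the posterior.

\section{Posterior Contraction under Arbitrary Radial Distributions}\label{sec:gen}

In this section, $c$ and $C$ depend only on $\kappa$.

\subsection{A Global Error Bound}

An arbitrary radial law has no natural length scale, so we measure the location error through
\[
\omega(\ell)=\E[1\wedge(\ell/r)],\qquad \ell\ge0 .
\]
This function is continuous, nondecreasing and concave, and vanishes only at $0$. Define
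\[
d(\theta)=\omega(\|\mu-\mu_0\|)+\|\Sigma-\Sigma_0\|_\F/p .
\]
Let $\gamma=10^{-12}$; we have not optimized numerical constants. Let $\ell_*$ solve $\E[(1\wedge(\ell_*/r))^4]=\gamma/p$, and put $b=\omega(\ell_*)\wedge p^{-1/2}$. For every radial law,
\begin{equation}\label{eq:b}
\gamma/p\le b\le p^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:eb}
Let $t\ge1$ and $n\ge Cpt$. With probability at least $1-e^{-t}$,
\[
d(\theta)\wedge b\le C\big(R_n(\theta)+\sqrt{t/n}\big)\qquad\text{for all }\theta\in\Theta .
\]
\end{theorem}

The cap $b$ accounts for observations very close to $\mu_0$. Seen from a slightly wrong center, they all point in the same direction, and Tyler's equation tolerates only a fraction $1/p$ of such points \citep{DT}. By \eqref{eq:b}, once $n\ge Cp^2t$, every $\theta$ with $R_n(\theta)\le\sqrt{t/n}$ satisfies $\|\Sigma-\Sigma_0\|_\F\le Cp\sqrt{t/n}$, whatever the radial law.

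\subsection{Contraction and Consistency}

For $\bar\Sigma\in\mathcal S$, $0<s\le1/2$ and $0<\varepsilon\le1/(2\sqrt p)$, let
\begin{align*}
\mathcal I(\bar\Sigma,s)&=\{\Sigma\in\mathcal S:(1-s)\bar\Sigma\preceq\Sigma\preceq(1+s)\bar\Sigma\},\\
B(\varepsilon)&=\{\mu:\omega(\|\mu-\mu_0\|)\le\varepsilon\}\times\mathcal I(\Sigma_0,\varepsilon\sqrt p).
\end{align*}
Each $B(\varepsilon)$ is a neighborhood of $\theta_0$ in $\Theta$.

\begin{theorem}\label{thm:cons}
Let $\theta_0$ belong to the support of $\Pi$.
\begin{enumerate}[label=(\roman*)]
\item Let $t\ge1$ and $n\ge Cpt$. With probability at least $1-e^{-t}$, for all $\eta>0$, $0<s\le b$ and $0<\varepsilon\le1/(2\sqrt p)$,
\[
\Pi_n^\eta(d\ge s)\le\frac{\exp\big\{-\eta n\big[cs-C(\varepsilon+\sqrt{t/n})\big]\big\}}{\Pi(B(\varepsilon))}.
\]
\item Fix the model and the prior. If $n\eta_n\to\infty$, then for every neighborhood $V$ of $\theta_0$ there is $c_V>0$, depending on $V$ and the model, such that almost surely $\Pi_n^{\eta_n}(V^c)\le e^{-c_V\eta_nn}$ for all large $n$. If $n\eta_n\not\to\infty$ and $\Pi$ is not the point mass at $\theta_0$, the posterior is not consistent.
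\end{enumerate}
\end{theorem}

\begin{remark}
\citet{CX} assume that $\Pi(R\le y)>0$ for all $y>0$, where $R$ is the population residual. Letting $n\to\infty$ in Theorem~\ref{thm:eb} gives $d\wedge b\le CR$, so their assumption puts $\theta_0$ in the support of $\Pi$. Their Theorem~2 is therefore the special case of (ii) with a bounded density and constant $\eta_n$.
\end{remark}

Take $\varepsilon=\sqrt{t/n}$ in (i). For every radial law and $n\ge Cp^2t$, the posterior concentrates on $\|\Sigma-\Sigma_0\|_\F\le Cp\sqrt{t/n}$ when $\eta$ is large enough. This statement fails below the sample size $p^2$.

\begin{proposition}\label{prop:break}
There is an absolute constant $C_*$ with the following property. If $C_*p\le n\le p^2/C_*$, there is a radial law for which $\xi=ru$ has a bounded density and, with probability at least $1/2$,
\[
\lim_{\eta\to\infty}\Pi_n^\eta\big(\|\Sigma-I\|_\F\ge p/3\big)=1
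\]
for every prior with a positive Lebesgue density on $\Theta$.
\end{proposition}

\section{Sharp Rate and Choice of the Learning Rate}\label{sec:sharp}

\subsection{Assumptions}

\begin{assumption}\label{a:rad}
There are $m>0$ and $K\ge1$ such that $\P(r\le m)\ge1/2$ and $\P(r\le xm)\le Kx^2$ for all $x>0$.
\end{assumption}

No moment of $\xi$ is required. If $\xi$ has a bounded density, then $\P(r\le y)=O(y^p)$, so the assumption holds for some $K$. From now on we measure the error by
\[
\Delta(\theta)=\max\big\{\|\mu-\mu_0\|/m,\ \|\Sigma-\Sigma_0\|_\F/p\big\}.
\]
Since $\|\Sigma_0\|_\F\asymp\sqrt p$, the informative range is $\Delta\le p^{-1/2}$.

Let $\Lambda_1$ be Lebesgue measure on $\R^p$, scaled so that balls of radius $m/\sqrt p$ have measure one. Let $\Lambda_2$ be Lebesgue measure on the symmetric matrices of trace $p$, scaled so that Frobenius balls of radius $\sqrt p$ have measure one. Then $\Lambda=\Lambda_1\otimes\Lambda_2$ satisfies
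\begin{equation}\label{eq:vol}
\Lambda(\Delta\le s)=(s\sqrt p)^k .
\end{equation}

\begin{assumption}\label{a:prior}
For some $A>0$, the density $\diff\Pi/\diff\Lambda$ exists, is at most $e^{Ap^2}$ on $\Theta$, and is at least $e^{-Ap^2}$ on $\{\|\mu-\mu_0\|\le m,\ \Sigma\succeq\Sigma_0/100\}$.
\end{assumption}

\begin{example}[Normal scale mixtures]\label{ex:mix}
Let $p\ge3$ and $r=\sigma\chi_p$, where $\sigma$ is independent of $\chi_p$ and $\P(\sigma\le y)\le y^2$. This covers the normal ($\sigma=1$), Student ($\sigma^{-2}\sim\chi^2_\nu/\nu$), slash ($\sigma\ge1$) and Laplace ($\sigma^2$ standard exponential) distributions. We have $\P(r\le y\sqrt p)\le y^2p\,\E\chi_p^{-2}\le3y^2$. If $\sigma_*$ is the upper quartile of $\sigma$, then $\P(r\le2\sigma_*\sqrt p)\ge9/16$. Assumption~\ref{a:rad} thus holds with $m=2\sigma_*\sqrt p$ and $K$ independent of $p$.
\end{example}

\begin{example}[Normal--Wishart prior]
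\citet{CX} use $\mu\sim N(0,10I)$ and $\Sigma=pW/\tr W$, where $W$ is Wishart with $p+2$ degrees of freedom and scale $I/p$. Take them independent, let $m$ be as in Example~\ref{ex:mix}, and let $\|\mu_0\|\le p$. The $\Lambda_1$-density of $\mu$ is at most $e^{Cp^2}$, and at least $e^{-Cp^2}$ on $\|\mu-\mu_0\|\le m$. The $\Lambda_2$-density of $\Sigma$ is $(\det\Sigma)^{1/2}/z$, and $\det\Sigma\le1$. Integrating over $\mathcal I(I,1/2)$ and using Lemma~\ref{l:int}(i) gives $z\ge e^{-Cp^2}$. Since $\E\|W\|_\F^2\le Cp$ and $p\tr W\sim\chi^2_{p(p+2)}$, half of the prior mass lies in a Frobenius ball of radius $C\sqrt p$, so $z\le e^{Cp^2}$. Assumption~\ref{a:prior} thus holds with $A$ independent of $p$.
\end{example}

In the rest of this section, $c,C$ depend only on $(\kappa,K,A)$, and $c_\alpha,C_\alpha$ may also depend on $\alpha$.

\subsection{The Contraction Rate}

\begin{theorem}\label{thm:rate}
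Suppose that Assumptions~\ref{a:basic}--\ref{a:prior} hold.
\begin{enumerate}[label=(\roman*)]
\item Let $t\ge1$. With probability at least $1-e^{-t}$, for all $\eta>0$,
\[
\Pi_n^\eta(\Delta\ge s)\le e^{-c\eta ns}\qquad\text{whenever}\qquad C\Big(\sqrt{\frac tn}+\frac{p^2}{\eta n}\Big)\le s\le\frac1{\sqrt p}.
\]
\item Let $0<\alpha<1/2$ and $n\ge C_\alpha p$. With probability at least $1-\alpha$, for all $\eta>0$,
\[
\Pi_n^\eta\Big(\Delta\le c_\alpha\min\Big\{\frac1{\sqrt n}+\frac{p^2}{\eta n},\ \frac1{\sqrt p}\Big\}\Big)\le\alpha .
\]
\end{enumerate}
\end{theorem}

For the distributions of Example~\ref{ex:mix}, and in the range covered by (i), a posterior draw satisfies
\[
\|\mu-\mu_0\|\lesssim\sqrt{\frac pn}+\frac{p^{5/2}}{\eta n},\qquad
\|\Sigma-\Sigma_0\|_\F\lesssim\frac p{\sqrt n}+\frac{p^3}{\eta n}.
\]

\begin{remark}[Optimality]
For $n\ge p$, no procedure has error $\Delta$ of smaller order than $n^{-1/2}$ uniformly over normal data with $\kappa=2$. This is the classical Fano bound. By Lemma~\ref{l:int}(i), $\mathcal I(I,s)$ contains $8^D$ matrices at mutual Frobenius distance at least $cs\sqrt p$. The Kullback--Leibler divergences between the corresponding samples are at most $Cnps^2$, and one takes $s=c\sqrt{p/n}$.

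Hence, as $n/p\to\infty$, the posterior attains the minimax rate if and only if $\eta\gtrsim p^2/\sqrt n$. It concentrates on $\Delta=o(p^{-1/2})$ if and only if $\eta n/p^{5/2}\to\infty$. In particular, a fixed learning rate is rate-optimal exactly when $n\gtrsim p^4$.
\end{remark}

\subsection{Coverage and Calibration}

Let $\mathcal C_\alpha(\eta)=\{R_n\le q\}$, where $q$ is the least number with $\Pi_n^\eta(R_n\le q)\ge1-\alpha$. This is the credible set on which the posterior density relative to the prior is highest.

\begin{theorem}\label{thm:cov}
Suppose that Assumptions~\ref{a:basic}--\ref{a:prior} hold, $0<\alpha<1/2$ and $n\ge C_\alpha p$.
\begin{enumerate}[label=(\roman*)]
\item If $\eta\le c_\alpha p^2/\sqrt n$, then $\P(\theta_0\in\mathcal C_\alpha(\eta))\ge1-\alpha$.
\item If $\eta\ge C_\alpha p^2/\sqrt n$, then $\P(\theta_0\in\mathcal C_\alpha(\eta))\le\alpha$.
\item The set $\widehat{\mathcal C}=\{R_n\le3/\sqrt{\alpha n}\}$ contains $\theta_0$ with probability at least $1-\alpha$. Moreover, with probability at least $1-\alpha$, we have $\widehat{\mathcal C}\subset\{\Delta\le C_\alpha/\sqrt n\}$, and the equation
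\begin{equation}\label{eq:rule}
\Pi_n^{\eta}(\widehat{\mathcal C})=1-\alpha
\end{equation}
has a unique solution $\hat\eta$, which satisfies $c_\alpha p^2/\sqrt n\le\hat\eta\le C_\alpha p^2/\sqrt n$.
\end{enumerate}
\end{theorem}

The sets $\mathcal C_\alpha(\eta)$ grow as $\alpha$ decreases. Part (ii) thus shows that, for fixed $p$ and $\eta$, the coverage of each of them tends to zero. Rule \eqref{eq:rule} repairs this. It follows the coverage-matching principle of \citet{SM19}, but needs no resampling, because $R_n(\theta_0)$ obeys a universal bound. Theorem~\ref{thm:rate} holds simultaneously for all $\eta$, so $\Pi_n^{\hat\eta}$ contracts at the minimax rate.

\section{Concluding Remarks}\label{sec:concl}

We have determined the contraction rate of the estimating-equation Gibbs posterior for elliptical data, and the order of the learning rate at which its spread matches its error. Three matters remain open. First, our constants depend on $\kappa$, and we have not found the sharp dependence. Second, the lower bound concerns the joint error, so the location alone may contract faster when $\eta\ll p^2/\sqrt n$. Third, the coverage given by \eqref{eq:rule} is conservative, since it rests on a second-moment bound.

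\appendix
\numberwithin{equation}{section}
\section{Lemmas and Proofs}\label{sec:app}

\subsection{Lemmas}

Write $\delta=\sqrt{t/n}$, $\beta=\eta n$, $\tau=4/\sqrt p$, $U_i=U_i(\mu_0)$ and $M=\E[U_1U_1^\top]$. We use the elementary inequalities
\begin{equation}\label{eq:sg}
\|\sg(x)-\sg(y)\|\le2\Big(1\wedge\frac{\|x-y\|}{\|x\|}\Big)\quad(x\ne0),\qquad \omega(a\ell)\le a\,\omega(\ell)\quad(a\ge1).
\end{equation}
We also use the following known facts, in which the $X_i$ are i.i.d.\ vectors in a Euclidean space with $\|X_i\|\le B$.
\begin{enumerate}[label=(F\arabic*)]
\item The empirical distribution function $F_n$ of a real i.i.d.\ sample satisfies $\P(\sup|F_n-F|>x)\le2e^{-2nx^2}$ \citep{Mas}.
\item If $\E X_1=0$, then $\P(\max_{j\le n}\|\sum_{i\le j}X_i\|\ge x)\le2e^{-x^2/(2nB^2)}$ \citep[Theorem~3.5]{Pin}.
\item Let $\psi:[-B,B]\to[0,1]$ be $1$-Lipschitz with $\psi(0)=0$. For either sign, with probability at least $1-e^{-t}$,
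$\sup_{\|y\|\le1}\pm(\E_n-\E)\psi(\langle y,X_i\rangle)\le2B/\sqrt n+\delta$.
This combines symmetrization, the contraction principle and the bounded differences inequality \citep[Chapters~6 and~11]{BLM}.
\item If $Y=\sup_f\sum_if(X_i)$ over a class of $[0,1]$-valued functions, then $Y$ is self-bounding, and $\P(Y\ge\E Y+x)\le\exp\{-x^2/(2\E Y+2x/3)\}$ \citep[Theorem~6.12]{BLM}.
\item If $n\ge C(p+t)$, then $p\,\E_nu_iu_i^\top\preceq2I$ with probability at least $1-2e^{-t}$ \citep[Theorem~4.6.1]{Ver}.
\item If every linear subspace of dimension $j$, $1\le j<p$, contains fewer than $nj/p$ of the $U_i(\mu)$, then $T_\mu$ has a fixed point in $\mathcal S$ (\citealp{Tyl}; see \citealp[Theorem~2.1]{FM}).
\end{enumerate}
In Lemmas~\ref{l:event}--\ref{l:root}, constants depend only on $\kappa$.

\begin{lemma}\label{l:event}
Let $t\ge1$ and $n\ge Cpt$. There is an event $\mathcal E_t$ of probability at least $1-e^{-t}$ on which the following hold for all $\ell\ge0$, $G\in\mathcal G$ and unit vectors $y$:
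\begin{enumerate}[label=(E\arabic*)]
\item $|\E_n[1\wedge(\ell/r_i)]-\omega(\ell)|\le C\delta$;
\item $\|\E_nU_i\|$, $\|\E_nu_iu_i^\top-I/p\|_\F$ and $\|\E_n[(1\wedge(\ell/r_i))(U_iU_i^\top-M)]\|_\F$ are at most $C\delta$;
\item $p\,\E_n(|u_i^\top Gu_i|-\tau)_+\le0.05+Cp\delta$;
\item $\E_n[1\wedge\sqrt p\,|y^\top u_i|]\ge0.3$;
\item $p\,\E_n(u_i^\top Gu_i)^2\le0.64$;
\item $p\,\E_nu_iu_i^\top\preceq2I$ and $p\,\E_n(1\wedge(\ell_*/r_i))^4\le4\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to bound each failure probability by an absolute multiple of $e^{-t}$, and then replace $t$ by a multiple of $t$.

We have $1\wedge(\ell/r)=\int_0^1\mathbf 1\{r\le\ell/x\}\,\diff x$, so (E1) follows from (F1). The first two bounds in (E2) follow from (F2). For the third, condition on the radii, which are independent of the $U_i$, and sort the sample by radius. The same integral writes the sum as an average of partial sums of the matrices $U_iU_i^\top-M$, and (F2) applies.

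For symmetric $G$,
\begin{equation}\label{eq:mom}
\E(u^\top Gu)^2=\frac{(\tr G)^2+2\|G\|_\F^2}{p(p+2)} .
\end{equation}
Put $\vartheta=2/(p(p+2))$. Since $(|x|-\tau)_+\le x^2/(4\tau)$, the left side of (E3) has mean at most $p\vartheta/(4\tau)=\sqrt p/(8(p+2))<0.05$. Now apply (F3) to $X_i=u_iu_i^\top$.

For (E4), let $X=\sqrt p\,y^\top u$. Then $\E X^2=1$, $\E X^4\le3$ and $1\wedge|X|\ge\frac23X^2-\frac19X^4$. The mean is therefore at least $1/3$, and (F3) applies with $X_i=\sqrt p\,u_i$.

For (E5), let $X_i=u_iu_i^\top-I/p$. By \eqref{eq:mom}, these are centered with covariance $\vartheta\,\mathrm{Id}$ in the $D$-dimensional space of traceless symmetric matrices. The variable $Y=\sup_{G\in\mathcal G}\sum_i(u_i^\top Gu_i)^2$ is the largest eigenvalue of their Gram matrix. The diagonal entries of that matrix are at most one. Let $\Gamma$ be its off-diagonal part, with $\Gamma_{ij}=(u_i^\top u_j)^2-1/p$ for $i\ne j$. Then $Y\le1+(\tr\Gamma^4)^{1/4}$. We have
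\[
\E[\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}]=D\vartheta^4,\qquad
\E[\Gamma_{12}^2\Gamma_{13}^2]\le\vartheta^2,\qquad
\E\Gamma_{12}^4\le\E(u_1^\top u_2)^8+p^{-4}\le\frac{106}{p^4}.
\]
There are at most $n^4$, $2n^3$ and $n^2$ closed walks of these three types, so
\[
(p/n)^4\,\E\tr\Gamma^4\le\frac{8(p-1)}{(p+2)^3}+\frac8n+\frac{106}{n^2}.
\]
For integers $p\ge2$ the first term is at most $0.128<0.6^4$. Hence $\E Y\le0.61\,n/p$ when $n\ge Cp$. By (F4) with $x=0.03\,n/p$, (E5) fails with probability at most $e^{-cn/p}$.

The first part of (E6) is (F5). In the second, the summands lie in $[0,1]$ and have mean $\gamma/p$. By the Chernoff bound, it fails with probability at most $\exp\{(e-5)n\gamma/p\}$.
\end{proof}

\begin{lemma}\label{l:loc}
On $\mathcal E_t$, for all $\mu$,
\[
c\,\omega(\|\mu-\mu_0\|)-C\delta\le\|\Phi_{1,n}(\mu)\|\le C\omega(\|\mu-\mu_0\|)+C\delta .
\]
\end{lemma}

\begin{proof}
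The upper bound follows from \eqref{eq:sg}, (E1) and (E2). For the lower bound, write $\mu-\mu_0=\ell e$ with $\ell>0$ and $\|e\|=1$. Let $x=\xi_i-\mu_0$ and $y=x-\ell e$. If $y\ne0$ and $\phi$ is the angle between $x$ and $y$, then
\[
\ell\,\langle\sg(x)-\sg(y),e\rangle=(\|x\|+\|y\|)(1-\cos\phi)\ge\frac{\|y\|\sin^2\phi}2=\frac{\ell^2\,(1-(e^\top U_i)^2)}{2\|y\|}.
\]
Since $\|y\|\le\sqrt\kappa\,r_i+\ell$, this gives
\[
\langle U_i-U_i(\mu),e\rangle\ge c\,(1\wedge(\ell/r_i))\,(1-(e^\top U_i)^2).
\]
The last inequality also holds if $y=0$, because then $U_i=e$. Moreover,
\[
1-e^\top Me\ge\frac{\tr((I-ee^\top)\Sigma_0)}{\kappa p}\ge\frac1{2\kappa^2}.
\]
Average over $i$ and use (E1) and (E2).
\end{proof}

The next lemma is deterministic and is the main step. Condition (a) is a form of the expansion property used by \citet{FM}.

\begin{lemma}\label{l:det}
Let $v_1,\dots,v_n$ be unit vectors and $T(S)=p\,\E_n[v_iv_i^\top/(v_i^\top S^{-1}v_i)]$. Let $0\le\zeta\le\sqrt p/1000$. Suppose that, for all $G\in\mathcal G$ and unit vectors $y$,
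\begin{enumerate}[label=(\alph*)]
\item $p\,\E_n(v_i^\top Gv_i)^2\le0.8$;
\item $p\,\E_n(|v_i^\top Gv_i|-\tau)_+\le0.05+\zeta$;
\item $\|p\,\E_nv_iv_i^\top-I\|_\F\le\zeta$;
\item $\E_n[1\wedge\sqrt p\,|y^\top v_i|]\ge1/4$.
\end{enumerate}
Then $\|S-I\|_\F\le50\|S-T(S)\|_\F+20\zeta$ for every $S\in\mathcal S$. If $T(S)=S$, then $S\succeq I/25$.
\end{lemma}

\begin{proof}
Put $H=S-I$, $x=\|H\|_\F$ and $\rho=\|S-T(S)\|_\F$. We may assume $x>0$. Define
\[
q_i=v_i^\top Hv_i,\qquad h_i=1/(v_i^\top S^{-1}v_i),\qquad w_i=1+q_i-h_i .
\]
By the Cauchy--Schwarz inequality, $w_i\ge0$. Since $h_i\ge\lambda_{\min}(S)\ge(1-x)_+$, we have $w_i\le1\wedge x$ whenever $q_i<0$. By (c) and $\tr H=0$, we have $|p\,\E_nq_i|\le x\zeta$.

The trace of the residual controls the nonlinear terms $w_i$. Indeed, $\tr(S-T(S))=p\,\E_nw_i-p\,\E_nq_i$, so
\begin{equation}\label{eq:trace}
p\,\E_nw_i\le\sqrt p\,\rho+x\zeta .
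\end{equation}
Next,
\[
\langle H,S-T(S)\rangle=x^2-p\,\E_n[q_ih_i]=x^2-p\,\E_nq_i-p\,\E_nq_i^2+p\,\E_n[q_iw_i].
\]
Together with (a), this gives
\begin{equation}\label{eq:pair}
0.2\,x^2\le x\rho+x\zeta+p\,\E_n[(q_i)_-w_i].
\end{equation}
For each $i$ we have $(q_i)_-w_i\le\tau x\,w_i+(1\wedge x)(|q_i|-\tau x)_+$. By \eqref{eq:trace}, and by (b) with $G=H/x$,
\[
p\,\E_n[(q_i)_-w_i]\le\tau x(\sqrt p\,\rho+x\zeta)+(1\wedge x)\,x\,(0.05+\zeta)\le4x\rho+0.054\,x^2+x\zeta .
\]
Substituting in \eqref{eq:pair} yields $0.1\,x\le5\rho+2\zeta$, which is the first claim.

If $\rho=0$, then $x\le0.02\sqrt p$, and (a) gives $\E_n|q_i|\le0.02$. The trace identity gives $\E_nw_i=\E_nq_i$, so $\E_n(1-h_i)_+\le\E_n(w_i+|q_i|)\le0.04$. For a unit vector $y$, (d) now implies
\[
y^\top Sy=p\,\E_n[h_i(y^\top v_i)^2]\ge\Big(\E_n\big[(1\wedge h_i)(1\wedge\sqrt p\,|y^\top v_i|)\big]\Big)^2\ge(0.25-0.04)^2\ge\frac1{25}.\qedhere
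\]
\end{proof}

\begin{lemma}\label{l:shape}
On $\mathcal E_t$, the following hold for every $\mu$, with $\bar\omega=\omega(\|\mu-\mu_0\|)+\delta$.
\begin{enumerate}[label=(\roman*)]
\item $\|\Phi_{2,n}(\mu,\Sigma_0)\|_\F\le C\bar\omega$.
\item If $\bar\omega\le cb$, then $\|\Sigma-\Sigma_0\|_\F\le Cp\,(\|\Phi_{2,n}(\mu,\Sigma)\|_\F+\bar\omega)$ for all $\Sigma\in\mathcal S$. In this case every fixed point $\Sigma\in\mathcal S$ of $T_\mu$ satisfies $\Sigma\succeq\Sigma_0/50$ and $\|\Sigma\|_\F\le C\sqrt p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu=\Sigma_0^{-1/2}(\mu-\mu_0)$, $z_i=1\wedge(\|\nu\|/r_i)$ and $v_i=\sg(\Sigma_0^{-1/2}U_i(\mu))$. Then $v_i=\sg(r_iu_i-\nu)$ unless $\mu=\xi_i$, in which case $z_i=1$. By \eqref{eq:sg} and (E1),
\[
\|v_i-u_i\|\le2z_i,\qquad\|v_iv_i^\top-u_iu_i^\top\|_\F\le4z_i,\qquad\E_nz_i\le C\bar\omega .
\]
With (E2) and (E3), this proves conditions (b) and (c) of Lemma~\ref{l:det} for $\zeta=Cp\bar\omega$.

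Write $\Sigma=\lambda\Sigma_0^{1/2}S\Sigma_0^{1/2}$, with $S\in\mathcal S$ and $\lambda=\tr(\Sigma_0^{-1}\Sigma)/p\in[\kappa^{-1},\kappa]$. Then
\begin{equation}\label{eq:white}
p\,\Phi_{2,n}(\mu,\Sigma)=\lambda\Sigma_0^{1/2}(S-T(S))\Sigma_0^{1/2}.
\end{equation}
Taking $S=I$ and using (c) proves (i).

Now let $\bar\omega\le cb$ with $c$ small. Since $b\le p^{-1/2}$, we have $\zeta\le\sqrt p/1000$, and (d) follows from (E4). Also $\omega(\|\nu\|)\le\sqrt\kappa\,\bar\omega<\omega(\ell_*)$, so $\|\nu\|<\ell_*$. By (E6), $p\,\E_nz_i^4\le4\gamma$.

To check (a), let $e=\sg(\nu)$ and $G\in\mathcal G$. If $z_i\le0.01$, then $v_i=(u_i-z_ie)/\|u_i-z_ie\|$, and the denominator is at least $0.99$. If $z_i>0.01$, then $|v_i^\top Gv_i|\le1\le10^4z_i^2$. In both cases,
\[
|v_i^\top Gv_i|\le1.03\,\big(|u_i^\top Gu_i|+0.02\,|u_i^\top Ge|\big)+10^4z_i^2 .
\]
By Minkowski's inequality, (E5) and (E6),
\[
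\big(p\,\E_n(v_i^\top Gv_i)^2\big)^{1/2}\le1.03\,(0.8+0.02\sqrt2)+0.02<\sqrt{0.8}.
\]
Thus Lemma~\ref{l:det} applies.

Finally, $\|\Sigma-\lambda\Sigma_0\|_\F\le C\|S-I\|_\F$. Taking the trace of $\Sigma-\lambda\Sigma_0$ gives $|1-\lambda|\le C\|S-I\|_\F/\sqrt p$. As $\|\Sigma_0\|_\F\le\sqrt{\kappa p}$, we obtain $\|\Sigma-\Sigma_0\|_\F\le C\|S-I\|_\F$. Lemma~\ref{l:det} and \eqref{eq:white} give the error bound in (ii). At a fixed point, $\|S-I\|_\F\le20\zeta$. For $c$ small this implies $\lambda\ge1/2$ and $\|\Sigma\|_\F\le C\sqrt p$, and $S\succeq I/25$ gives $\Sigma\succeq\Sigma_0/50$.
\end{proof}

\begin{lemma}\label{l:int}
Let $\bar\Sigma\in\mathcal S$ and $0<s\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item $\Lambda_2(\mathcal I(\bar\Sigma,s))\ge(cs\lambda_{\min}(\bar\Sigma))^D$.
\item For all $\mu$ and $\Sigma\in\mathcal I(\bar\Sigma,s)$, we have $\|\Phi_{2,n}(\mu,\Sigma)\|_\F\le2\|\Phi_{2,n}(\mu,\bar\Sigma)\|_\F+2s\|\bar\Sigma\|_\F/p$.
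\item On $\mathcal E_t$, for every $0<\varepsilon\le1/(2\sqrt p)$, we have $R_n\le C(\varepsilon+\delta)$ on $B(\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i). A standard Gaussian element $G$ of the traceless symmetric matrices has $\E\|G\|_\op\le C\sqrt p$ \citep[Section~4.4]{Ver} and $\E\|G\|_\F\ge cp$. Its direction is independent of its Frobenius norm, so $\E[\|G\|_\op/\|G\|_\F]\le C/\sqrt p$. By Markov's inequality, $\{H:\tr H=0,\ \|H\|_\op\le a\}$ contains half of the volume of the Frobenius ball of radius $ca\sqrt p$. Take $a=s\lambda_{\min}(\bar\Sigma)$ and translate by $\bar\Sigma$.

Part (ii). If $-Q\preceq P\preceq Q$, then $\|P\|_\F\le\|Q\|_\F$, because $\langle Q-P,Q+P\rangle\ge0$. The map $T_\mu$ is monotone and positively homogeneous. Hence $\|\Sigma-\bar\Sigma\|_\F\le s\|\bar\Sigma\|_\F$ and
\[
\|T_\mu(\Sigma)-T_\mu(\bar\Sigma)\|_\F\le s\|T_\mu(\bar\Sigma)\|_\F\le s\|\bar\Sigma\|_\F+sp\|\Phi_{2,n}(\mu,\bar\Sigma)\|_\F .
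\]

Part (iii) follows from (ii) with $\bar\Sigma=\Sigma_0$, Lemma~\ref{l:loc} and Lemma~\ref{l:shape}(i).
\end{proof}

\begin{lemma}\label{l:root}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $n>2p$. Almost surely, $T_\mu$ has a fixed point in $\mathcal S$ for every $\mu\notin\{\xi_1,\dots,\xi_n\}$. Moreover, a minimizer $\hat\mu$ of $\sum_i\|\xi_i-\mu\|$ satisfies $\|\Phi_{1,n}(\hat\mu)\|\le2/n$ and $\limsup_{\mu\to\hat\mu}\|\Phi_{1,n}(\mu)\|\le2/n$.
\item For all $y>0$, $\P(\sqrt n\,\|\Phi_{1,n}(\mu_0)\|\le y)\le C(y+n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i). By Assumption~\ref{a:basic}, every affine hyperplane has probability zero. Almost surely, an affine subspace of dimension $j<p$ therefore contains at most $j+1$ observations. Since $j+1<nj/p$ for $j\ge1$, (F6) applies. If $\hat\mu$ is not an observation, then $\Phi_{1,n}(\hat\mu)=0$. If $\hat\mu=\xi_j$, optimality gives $\|\sum_{i\ne j}U_i(\hat\mu)\|\le1$. Both bounds follow.

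Part (ii). Each coordinate of $\sqrt p\,U_i$ is centered, with variance at least $c$ and third absolute moment at most $C$. By the Berry--Esseen theorem, a given coordinate of $\sum_iU_i$ has modulus at most $y\sqrt{2n/p}$ with probability at most $C(y+n^{-1/2})$. If $\|\sum_iU_i\|\le y\sqrt n$, this happens for at least half of the coordinates. Apply Markov's inequality to their number.
\end{proof}

The last two lemmas use Assumptions~\ref{a:rad} and~\ref{a:prior}. They also use Theorem~\ref{thm:eb}, which is proved on $\mathcal E_t$ from Lemmas~\ref{l:loc} and~\ref{l:shape} alone. Assumption~\ref{a:rad} gives
\begin{equation}\label{eq:reg}
\E[m/r]\le2\sqrt K,\qquad \tfrac12(1\wedge(\ell/m))\le\omega(\ell)\le2\sqrt K\,\ell/m .
\end{equation}
It also gives $\E(1\wedge(\ell/r))^4=\int_0^14x^3\,\P(r\le\ell/x)\,\diff x\le2K\ell^2/m^2$. Hence $\ell_*\ge cm/\sqrt p$ and $b\ge c/\sqrt p$. On $\mathcal E_t$, Theorem~\ref{thm:eb} therefore becomes
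\begin{equation}\label{eq:eb2}
\Delta(\theta)\wedge p^{-1/2}\le C(R_n(\theta)+\delta)\qquad\text{for all }\theta\in\Theta .
\end{equation}

\begin{lemma}\label{l:Z}
On $\mathcal E_t$, for all $a\ge2p^{5/2}$,
\[
\big|\log Z_n(a)-k\log(p^{5/2}/a)\big|\le C(p^2+a\delta).
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=p^2/a$. By \eqref{eq:reg}, the set $\{\|\mu-\mu_0\|\le m\varepsilon/(2\sqrt K)\}\times\mathcal I(\Sigma_0,\varepsilon\sqrt p)$ lies in $B(\varepsilon)$. By Assumption~\ref{a:prior} and Lemma~\ref{l:int}(i), its prior mass is at least $e^{-Ap^2}(c\varepsilon\sqrt p)^k$. Lemma~\ref{l:int}(iii) now gives the lower bound.

For the upper bound, \eqref{eq:eb2} gives
\[
Z_n(a)\le e^{a\delta}\Big(e^{Ap^2}\int e^{-ca\Delta}\,\diff\Lambda+e^{-y}\Big),\qquad y=ca/\sqrt p .
\]
By \eqref{eq:vol}, the integral equals $k!\,y^{-k}$. It remains to use $e^{-y}\le k!\,y^{-k}$ and $k!\le p^{2k}$.
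\end{proof}

\begin{lemma}\label{l:two}
Let $0<\alpha<1/2$, $t=\log(4/\alpha)$ and $n\ge C_\alpha p$. There are $g\in(0,1)$ and $L\ge1$, depending only on $(\alpha,\kappa,K,A)$, and an event $\mathcal F\subset\mathcal E_t$ of probability at least $1-\alpha$ on which:
\begin{enumerate}[label=(\roman*)]
\item $R_n(\theta)\ge3g/\sqrt n$ whenever $\Delta(\theta)\le c_\alpha/\sqrt n$;
\item if $\beta\ge Lp^2\sqrt n$, then $\Pi_n^\eta(R_n\ge2g/\sqrt n)<\alpha$;
\item if $\beta\le Lp^2\sqrt n$, then $\Pi_n^\eta\big(\Delta\le c_\alpha\min\{p^2/\beta,\,p^{-1/2}\}\big)\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here constants may depend on $\alpha$. On $\mathcal E_t$, Lemma~\ref{l:loc}, Lemma~\ref{l:root}(i) and \eqref{eq:reg} give $\|\hat\mu-\mu_0\|\le C_1m/\sqrt n$. Let $N$ be the number of $i$ with $\|\xi_i-\mu_0\|\le2C_1m/\sqrt n$. By Assumption~\ref{a:rad}, $\E N\le C$. Let $\mathcal F$ be the intersection of $\mathcal E_t$ with the events
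\[
N\le C_2,\qquad\E_n[m/r_i]\le C_2,\qquad\|\Phi_{1,n}(\mu_0)\|\ge4g/\sqrt n .
\]
By Markov's inequality and Lemma~\ref{l:root}(ii), we can choose $C_2$ and $g$ so that each fails with probability at most $\alpha/4$.

Part (i). By \eqref{eq:sg}, $\|\Phi_{1,n}(\mu)-\Phi_{1,n}(\mu_0)\|\le2\sqrt\kappa\,C_2\|\mu-\mu_0\|/m$, which proves the claim.

Part (ii). We first bound the prior mass of $\{R_n\le g/\sqrt n\}$ from below. Let $\|\mu-\hat\mu\|\le c_1m/\sqrt n$, with $\mu$ not an observation. The points not counted by $N$ satisfy $\|\xi_i-\hat\mu\|\ge r_i/(2\sqrt\kappa)$. By \eqref{eq:sg},
\[
\|\Phi_{1,n}(\mu)\|\le\frac{2+2C_2}n+\frac{4\sqrt\kappa\,c_1C_2}{\sqrt n}\le\frac g{2\sqrt n}
\]
for $c_1$ small and $n$ large. Since $\|\mu-\mu_0\|\le Cm/\sqrt n$ and $n\ge C_\alpha p$, Lemma~\ref{l:shape}(ii) applies to a fixed point $\Sigma_\mu$ of $T_\mu$. By Lemma~\ref{l:int}(ii), for $c_2$ small, every $\Sigma\in\mathcal I(\Sigma_\mu,c_2\sqrt{p/n})$ has $\|\Phi_{2,n}(\mu,\Sigma)\|_\F\le g/(2\sqrt n)$. Every such $\Sigma$ also satisfies $\Sigma\succeq\Sigma_0/100$. Lemma~\ref{l:int}(i), Assumption~\ref{a:prior} and Fubini's theorem give
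\[
\Pi(R_n\le g/\sqrt n)\ge e^{-Cp^2}(p/n)^{k/2},\qquad\text{so}\qquad Z_n(\beta)\ge e^{-\beta g/\sqrt n-Cp^2}(p/n)^{k/2}.
\]
Let $a=p^2\sqrt n$. Lemma~\ref{l:Z} gives $Z_n(a)\le e^{Cp^2}(p/n)^{k/2}$. For $\beta\ge a$, it follows that
\[
\Pi_n^\eta(R_n\ge2g/\sqrt n)\le e^{-2(\beta-a)g/\sqrt n}\,\frac{Z_n(a)}{Z_n(\beta)}\le e^{-\beta g/\sqrt n+Cp^2}.
\]
This is less than $\alpha$ when $\beta\ge Lp^2\sqrt n$ and $L$ is large.

Part (iii). Let $a=\max\{\beta,2p^{5/2}\}$, so that $a\delta\le Cp^2$. By Lemma~\ref{l:Z}, $Z_n(\beta)\ge Z_n(a)\ge e^{-Cp^2}(p^{5/2}/a)^k$. By \eqref{eq:vol} and Assumption~\ref{a:prior},
\[
\Pi_n^\eta(\Delta\le c_3p^2/a)\le\frac{e^{Ap^2}(c_3p^{5/2}/a)^k}{Z_n(\beta)}\le e^{Cp^2}c_3^k .
\]
Since $k\ge p^2/2$, this is at most $\alpha$ for $c_3$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eb}}

Work on $\mathcal E_t$ and put $y=R_n(\theta)+\delta$. By Lemma~\ref{l:loc}, $\omega(\|\mu-\mu_0\|)+\delta\le Cy$. If $y\le c'b$ with $c'$ small enough, Lemma~\ref{l:shape}(ii) applies and gives $d(\theta)\le Cy$. Otherwise $b\le y/c'$. \qed

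\subsection{Proof of Theorem~\ref{thm:cons}}

Part (i). On $\mathcal E_t$, Theorem~\ref{thm:eb} gives $R_n\ge cs-\delta$ on $\{d\ge s\}$. Lemma~\ref{l:int}(iii) gives $Z_n(\beta)\ge e^{-C\beta(\varepsilon+\delta)}\Pi(B(\varepsilon))$. The claim follows by dividing.

Part (ii). Choose $s\in(0,b]$ with $V^c\subset\{d\ge s\}$, and then $\varepsilon$ with $C\varepsilon\le cs/4$, where $c,C$ are as in (i). Take $t=2\log n$. By the Borel--Cantelli lemma, almost surely for all large $n$,
\[
\Pi_n^{\eta_n}(V^c)\le e^{-cs\eta_nn/2}/\Pi(B(\varepsilon)).
\]
If $n\eta_n\to\infty$, this is eventually at most $e^{-cs\eta_nn/4}$. Conversely, $0\le R_n\le p+2$ gives $\Pi_n^{\eta_n}(V^c)\ge e^{-(p+2)\eta_nn}\Pi(V^c)$. Unless $\Pi$ is the point mass at $\theta_0$, some $V$ has $\Pi(V^c)>0$. \qed

\subsection{Proof of Proposition~\ref{prop:break}}

The hypothesis implies $p\ge C_*^2$ and $n/p\le\sqrt{n/C_*}$. Let the $y_i$ be uniform on $[1,2]$, and put each index in a set $\mathcal J$ with probability $3/p$, all independently. For $\epsilon\in\{1,1/2,1/3,\dots\}$, let $r_i=\epsilon y_i$ if $i\in\mathcal J$, and $r_i=y_i$ otherwise. Each of these laws gives $\xi$ a bounded density.

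Let $N=|\mathcal J|$. For $C_*$ large, Chebyshev's inequality and Lemma~\ref{l:root}(ii), applied conditionally on $\mathcal J$, show that with probability at least $0.8$,
\begin{equation}\label{eq:bad}
2n/p\le N\le4n/p,\qquad\Big\|\sum_{i\notin\mathcal J}u_i\Big\|\ge c\sqrt n>N+3 .
\end{equation}
Almost surely, the observations are in affine general position for every $\epsilon$. Fix an outcome with these properties.

\underline{Step 1: small residuals force a wrong shape.} We claim that for all small $\epsilon$, and all $\theta$ with $\mu$ not an observation,
\begin{equation}\label{eq:claim}
\|\Phi_{1,n}(\mu)\|<3/n\ \text{ and }\ \|\Phi_{2,n}(\theta)\|_\F<\epsilon\quad\Longrightarrow\quad\|\Sigma-I\|_\F\ge p/3 .
\end{equation}
Suppose there are counterexamples along a sequence $\epsilon\to0$. Their locations are bounded, since $\|\Phi_{1,n}(\mu)\|\to1$ as $\|\mu\|\to\infty$, uniformly in $\epsilon$. Along a subsequence, $\mu$, $\Sigma$, $U_i(\mu)$ and $1/(U_i(\mu)^\top\Sigma^{-1}U_i(\mu))$ converge to limits $\mu^*$, $\Sigma^*$, $v_i$ and $h_i$. These satisfy
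\[
\Sigma^*=p\,\E_n[h_iv_iv_i^\top],\qquad h_iv_iv_i^\top\preceq\Sigma^*,\qquad\tr\Sigma^*=p .
\]
By \eqref{eq:bad}, $\mu^*\ne0$. Hence $v_i=v:=-\sg(\mu^*)$ for all $i\in\mathcal J$. If $\Sigma^*$ were invertible, we would have $\Sigma^*\succeq(pN/n)\,vv^\top/(v^\top(\Sigma^*)^{-1}v)$. This forces $pN/n\le1$, contrary to \eqref{eq:bad}. The range $V$ of $\Sigma^*$ thus has dimension $j<p$.

Let $Q$ be the pseudoinverse of $\Sigma^*$. If $h_i>0$, then $v_i\in V$ and $h_iv_i^\top Qv_i\le1$. For $i\notin\mathcal J$, $v_i\in V$ implies $\xi_i\in\mu^*+V$, which holds for at most $j+1$ such indices. Therefore
\[
j=\tr(Q\Sigma^*)\le\frac pn(N+j+1)\le4+\frac{j+1}{C_*},
\]
and $j\le4$. It follows that $\|\Sigma^*-I\|_\F^2\ge p^2/4-p>p^2/9$, a contradiction. By Fatou's lemma, there is a deterministic $\epsilon$ for which \eqref{eq:claim} holds with probability at least $1/2$.

\underline{Step 2: the posterior has small residuals.} Let $\phi_*$ be the infimum of $\|\Phi_{1,n}\|$ outside the observations. By Lemma~\ref{l:root}(i) and continuity, $\phi_*\le2/n$, and $\phi_*$ is the essential infimum of $R_n$ under the prior. As $\eta\to\infty$, the posterior mass of $\{R_n<\phi_*+(\epsilon\wedge n^{-1})\}$ therefore tends to one. Almost every point of this set satisfies the hypotheses of \eqref{eq:claim}. \qed

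\subsection{Proof of Theorem~\ref{thm:rate}}

Part (i). The statement is empty unless $n\ge C^2pt$, so we may work on $\mathcal E_t$. For an admissible $s$ we have $\beta\ge4p^{5/2}$, and \eqref{eq:eb2} gives $R_n\ge2c_1s$ on $\{\Delta\ge s\}$. By Lemma~\ref{l:Z},
\[
\Pi_n^\eta(\Delta\ge s)\le e^{-c_1\beta s}\,\frac{Z_n(\beta/2)}{Z_n(\beta)}\le\exp\{-c_1\beta s+C_1(p^2+\beta\delta)\}.
\]
This is at most $e^{-c_1\beta s/2}$ when the constant $C$ in the statement is large enough.

Part (ii). Work on the event $\mathcal F$ of Lemma~\ref{l:two}. If $\beta\le Lp^2\sqrt n$, then $n^{-1/2}+p^2/\beta\le(L+1)p^2/\beta$, and part (iii) of that lemma gives the claim. Otherwise $n^{-1/2}+p^2/\beta\le2n^{-1/2}$, and parts (i) and (ii) give the claim. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}

At $\theta_0$, both estimating equations are averages of centered i.i.d.\ terms. Thus $\E\|\Phi_{1,n}(\mu_0)\|^2=1/n$ and, by \eqref{eq:mom},
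\[
\E\|\Phi_{2,n}(\theta_0)\|_\F^2\le\E(u^\top\Sigma_0u)^2/n\le3/n .
\]
Hence $\E R_n(\theta_0)^2\le8/n$, and Markov's inequality gives $\P(\theta_0\in\widehat{\mathcal C})\ge1-\alpha$.

For the other assertions, work on the event $\mathcal F$ of Lemma~\ref{l:two}, and let $q_n=3/\sqrt{\alpha n}$. By Lemmas~\ref{l:loc} and~\ref{l:shape}(i), $\bar q=\max\{q_n,R_n(\theta_0)\}\le C_\alpha/\sqrt n$. For $n/p$ large enough, \eqref{eq:eb2} gives
\[
\widehat{\mathcal C}\subset\{R_n\le\bar q\}\subset\{\Delta\le C'_\alpha/\sqrt n\}.
\]
If $\beta/(p^2\sqrt n)$ and $p/n$ are small enough, Lemma~\ref{l:two}(iii) shows that the last set has posterior mass at most $\alpha<1-\alpha$. The threshold defining $\mathcal C_\alpha(\eta)$ then exceeds $\bar q\ge R_n(\theta_0)$. This proves (i), and shows that $\Pi_n^\eta(\widehat{\mathcal C})<1-\alpha$ for these $\eta$.

If $\beta\ge Lp^2\sqrt n$, Lemma~\ref{l:two}(ii) shows that the threshold is at most $2g/\sqrt n$, while $R_n(\theta_0)\ge3g/\sqrt n$. This proves (ii). Since $2g/\sqrt n\le q_n$, it also shows that $\Pi_n^\eta(\widehat{\mathcal C})>1-\alpha$ for these $\eta$.

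In particular, $\widehat{\mathcal C}$ and its complement both have positive prior mass. The posterior odds of $\widehat{\mathcal C}$ are
\[
\int_{R_n\le q_n}e^{\beta(q_n-R_n)}\,\diff\Pi\ \Big/\int_{R_n>q_n}e^{-\beta(R_n-q_n)}\,\diff\Pi ,
\]
which is continuous and strictly increasing in $\beta$. Equation \eqref{eq:rule} therefore has a unique solution, and it lies between the two ranges of $\eta$ above. This proves (iii). \qed

\end{document}
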